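\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Eu}{\mathbf{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Short Proof of a Corrected Semicircular Law\\ for Pseudo-Wigner Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soloveychik, Xiang and Tarokh stated that the spectrum of a scaled $N\times N$ symmetric sign matrix with $2r$-wise independent entries, $r=O(\log N)$, is within Kolmogorov distance $1/r$ of the semicircular law outside an event of specified polynomially small probability. We show by an explicit ensemble with $r=3$ that this statement is false as printed. We then prove it, for the whole original range of parameters and with a smaller failure probability, after either of two constant-factor corrections: precision $4/r$ in place of $1/r$, or independence $4r+6$ in place of $2r$. Both follow from one estimate: for $r\geqslant5$ and $2r$-wise independent entries, the distance exceeds $4/(2r-5)$ with probability at most $(13r^5/N)^2$. The proof is self-contained and uses no path counting and no limit theorem.
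\end{abstract}

\section{Introduction}
Wigner's semicircular law \cite{wigner} describes the spectrum of a large symmetric matrix filled with independent fair signs. Sampling such an $N\times N$ matrix takes about $N^2/2$ random bits. If only every $d$ of the signs need to be independent, then $O(d\log N)$ bits suffice, and one would like to know how much of the law survives.

Soloveychik, Xiang and Tarokh \cite{sxt} call matrices of the latter kind \textit{pseudo-Wigner}. Their main result, \cite[Theorem 1]{sxt}, concerns the Kolmogorov distance $\Delta(\A)$ between the scaled spectrum and the semicircular law. It asserts that if $q<e$, $\alpha\in(q/e,1)$, $r\leqslant q\log_2N$ and $N$ is large, then every $2r$-independent ensemble satisfies
\begin{equation}
\label{eq:claim}
\Prob\left[\Delta(\A)>\frac1r\right]\leqslant\frac{r}{N^{2(1-\alpha)}}.
\end{equation}
Their argument imports the central limit theorem for traces of Sinai and Soshnikov \cite{ss}, whose proof is an enumeration of paths. It then passes from moments to distribution functions by a smoothing inequality and a Taylor expansion of characteristic functions. The last step bounds a quantity larger than $(48e/\pi)\rho^{-1-1/\rho}$, where $\rho\approx r$, by $1/\rho$. That step is invalid, since $\rho^{1/\rho}<2$, and we show that (\ref{eq:claim}) itself can fail. So the statement has to be corrected before it can be proved. (Chan's recent comment \cite{chan} concerns a different paper of the same authors.)

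The shortest route we know from the literature to a bound of order $1/r$ uses orthogonal polynomials in place of powers. Sodin \cite{sodin} expressed their traces for independent sign matrices through non-backtracking walks, and combined a count of these walks with the Chebyshev--Markov--Stieltjes inequalities. Feldheim and Sodin \cite{fs1} sharpened the analytic step to an inequality of Erd\H{o}s--Tur\'an type and took the trace estimate from the path classification in \cite{fs2}. On this route, too, the main work is an enumeration of paths.

We keep the orthogonal polynomials and remove the enumeration. Multiplication by the random matrix is the sum of an operator that raises the degree of a polynomial in the signs and of its adjoint. Such decompositions are classical in the theory of Fock spaces, and Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{bknpw} recently used them to bound norms of Gaussian matrices without combinatorics. It is also a basic fact of free probability that the sum of a unilateral shift and its adjoint is semicircular \cite{vdn}. What we add is that for sign matrices a single column-sum estimate makes the raising operator almost an isometry, and that a two-line recursion then controls the bias and the fluctuations of the traces together.

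This paper makes three contributions. First, we prove from scratch that for $r\geqslant5$ a $2r$-independent matrix has $\Delta(\A)\leqslant4/(2r-5)$ with probability at least $1-(13r^5/N)^2$. Second, we deduce (\ref{eq:claim}) for all $q>0$ and $\alpha\in(0,1)$ with either of two changes: precision $4/r$ under the original hypothesis, or the original precision $1/r$ under $(4r+6)$-independence. The same proof gives the correspondingly corrected higher-moment result \cite[Theorem 2]{sxt}. Third, we construct a $6$-independent ensemble that violates (\ref{eq:claim}) with $r=3$. We do not decide whether (\ref{eq:claim}) also fails for large $r$.

Section \ref{sec:not} fixes the notation. Section \ref{sec:main} states the lemmas and derives the theorems from them. Section \ref{sec:ex} describes the counterexample, and Section \ref{sec:conc} concludes. Appendix \ref{app:a} proves the two main lemmas. Appendix \ref{app:b} verifies the counterexample and is not needed for the theorems.

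\section{Notation}
\label{sec:not}
\noindent\textbf{Matrices and signs.} As in \cite{sxt}, $S_N$ consists of the symmetric $N\times N$ matrices with entries $s_{ij}/(2\sqrt N)$, where $s_{ij}=\pm1$. The Wigner matrix $\W$ is a uniformly random element of $S_N$. We write $\I$ for the identity, $\Eu_{ij}$ for the matrix units, and $\|g\|_p=(\E|g|^p)^{1/p}$ for a real random variable $g$.

An \textit{edge} is an unordered pair $ij$ of indices, with $i=j$ allowed. For a set $G$ of edges put $s_G=\prod_{ij\in G}s_{ij}$. A function on $S_N$ has \textit{degree} at most $d$ if it is a linear combination of the $s_G$ with $|G|\leqslant d$. The functions $s_G$ are orthonormal under the law of $\W$.

\noindent\textbf{Spectra.} For a real symmetric matrix $\A$, let $F_{\A}(x)$ be the fraction of its eigenvalues in $(-\infty,x]$. The semicircular law has density $f_{sc}(x)=\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$ and distribution function $F_{sc}$. We put
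\begin{equation}
\Delta(\A)=\sup_{x\in\mathbb R}|F_{\A}(x)-F_{sc}(x)|.
\end{equation}

\noindent\textbf{Chebyshev polynomials.} Let $U_0=1$, $U_1=2x$ and $U_{k+1}=2xU_k-U_{k-1}$, so that $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$. This formula shows that the $U_k$ are orthonormal with respect to $f_{sc}$, and that
\begin{equation}
\label{eq:ubound}
|U_k(x)|f_{sc}(x)\leqslant\frac2\pi,\qquad -1\leqslant x\leqslant1.
\end{equation}

\section{Spectra of Pseudo-Wigner Ensembles}
\label{sec:main}
We measure the deviation of a spectrum from the semicircular law by the Chebyshev traces
\begin{equation}
u_k(\A)=\frac1N\Tr U_k(\A),\qquad k\geqslant1.
\end{equation}
The corresponding averages over the semicircular law are all zero.

\subsection{Chebyshev Traces in the Wigner Ensemble}
The only probabilistic estimate we need is the following.

\begin{lemma}
\label{lem:wigner}
If $k,\gamma\geqslant1$ are integers and $N\geqslant4\gamma k^3$, then
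\begin{equation}
\label{eq:trace}
\|u_k(\W)\|_{2\gamma}\leqslant\frac{8\gamma k(k+1)}{N}.
\end{equation}
\end{lemma}
\begin{proof}
We split multiplication by $\W$ into its raising and lowering parts; see Appendix \ref{app:a}.
\end{proof}

\subsection{Limited Independence}
\begin{definition}
A random matrix $\A\in S_N$ is \textbf{$d$-independent} if any $d$ or fewer of its signs $s_{ij}$, $i\leqslant j$, are independent and uniform.
\end{definition}

The pseudo-Wigner ensembles of \cite{sxt} are the case in which $\A$ is also uniformly distributed on a subset of $S_N$. Our upper bounds do not need this extra condition.

\begin{lemma}
\label{lem:transfer}
If $\A$ is $2\gamma k$-independent, then $\|u_k(\A)\|_{2\gamma}=\|u_k(\W)\|_{2\gamma}$.
\end{lemma}
\begin{proof}
The function $u_k^{2\gamma}$ has degree at most $2\gamma k$, and each $s_G$ with $1\leqslant|G|\leqslant2\gamma k$ has mean zero under both laws.
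\end{proof}

To pass from traces to distribution functions we use a deterministic inequality. It is a variant of \cite[Proposition 5]{fs1} with cruder weights, which allow a shorter proof and explicit constants.

\begin{lemma}
\label{lem:cms}
For every real symmetric $N\times N$ matrix $\A$ and every integer $n\geqslant3$,
\begin{equation}
\label{eq:cms}
\Delta(\A)\leqslant\frac{2}{2n-\pi}+2\sum_{k=1}^{2n-2}|u_k(\A)|.
\end{equation}
\end{lemma}
\begin{proof}
We majorize a step function by a polynomial; see Appendix \ref{app:a}.
\end{proof}

\begin{theorem}
\label{th:main}
Let $r\geqslant5$ and $\gamma\geqslant1$ be integers, and let $\A\in S_N$ be $2\gamma r$-independent. Then
\begin{equation}
\label{eq:main}
\Prob\left[\Delta(\A)>\frac{4}{2r-5}\right]\leqslant\left(\frac{13\gamma r^5}{N}\right)^{2\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $N\geqslant13\gamma r^5$. Put $R=2\sum_{k=1}^r|u_k(\A)|$. Lemma \ref{lem:cms} with $n=\lfloor r/2\rfloor+1$ gives $\Delta(\A)\leqslant2/(r+1-\pi)+R$. On the event in (\ref{eq:main}) we therefore have
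\begin{equation}
R>\frac{4}{2r-5}-\frac{2}{r+1-\pi}\geqslant\frac{7-2\pi}{r^2}>\frac{0.7}{r^2}.
\end{equation}
On the other hand, Lemmas \ref{lem:wigner} and \ref{lem:transfer} and the triangle inequality give
\begin{equation}
\|R\|_{2\gamma}\leqslant\frac{16\gamma\,r(r+1)(r+2)}{3N}\leqslant\frac{9\gamma r^3}{N}.
\end{equation}
Markov's inequality for $R^{2\gamma}$ finishes the proof, because $9/0.7<13$.
\end{proof}

In the logarithmic range considered in \cite{sxt}, this estimate takes the following form.

\begin{theorem}
\label{th:log}
Fix $q>0$, $\alpha\in(0,1)$ and an integer $\gamma\geqslant1$. For $N\geqslant N_0(q,\alpha,\gamma)$ and every integer $1\leqslant r\leqslant q\log_2N$, each of the following bounds fails with probability at most $(2N^{1-\alpha})^{-2\gamma}$:
\begin{enumerate}
\item $\Delta(\A)\leqslant4/r$, if $\A\in S_N$ is $2\gamma r$-independent;
\item $\Delta(\A)\leqslant1/r$, if $\A\in S_N$ is $\gamma(4r+6)$-independent.
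\end{enumerate}
\end{theorem}
\begin{proof}
The first bound is trivial for $r\leqslant4$. For $r\geqslant5$ use Theorem \ref{th:main} and $2r-5\geqslant r$. For the second, use Theorem \ref{th:main} with $2r+3$ in place of $r$, which gives precision $4/(4r+1)$. In both cases it suffices that $26\gamma(2q\log_2N+3)^5\leqslant N^\alpha$.
\end{proof}

For $\gamma=1$ this failure probability is smaller than the right-hand side of (\ref{eq:claim}). For every $\gamma$ it is smaller than the value $3r(2\gamma-1)!!\,(\sqrt\pi N^{1-\alpha})^{-2\gamma}$ in \cite[Theorem 2]{sxt}. The construction of \cite{sxt} also keeps its order of cost. The dual of a binary BCH code of designed distance $4r+7$ is $(4r+6)$-independent \cite{ms}, so in the range of Theorem \ref{th:log} precision $1/r$ is still attained with $O(r\log N)$ random bits.

\begin{rem}
\label{rem:sharp}
The precision in Theorem \ref{th:main} is asymptotic to $2/r$. No inequality for general probability measures that uses only their first $r$ moments can have a smaller leading constant. Indeed, let $n$ be the least odd integer with $2n-1\geqslant r$. The Gauss--Chebyshev quadrature with masses $\frac{2}{n+1}\sin^2\frac{j\pi}{n+1}$ at the points $\cos\frac{j\pi}{n+1}$, $1\leqslant j\leqslant n$, has the same first $2n-1$ moments as the semicircular law. Its atom at zero forces a Kolmogorov distance of at least $1/(n+1)\geqslant2/(r+6)$.
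\end{rem}

\section{An Explicit Counterexample from Bilinear Forms}
\label{sec:ex}
We now show that (\ref{eq:claim}) does need a correction. The sign matrix of a degenerate binary bilinear form has low rank, so its spectrum has a large atom at zero. We add just enough randomness to such a matrix to make it $6$-independent.

Let $N=2^m$, and index rows and columns by the field $K=GF(2^m)$. Choose the following objects uniformly and independently:
\begin{itemize}
\item a symmetric $GF(2)$-bilinear form $B:K\times K\to GF(2)$,
\item a $GF(2)$-linear map $\phi:K\to GF(2)$,
\item bits $a_x,b_x$ for $x\in K$, and one more bit $c$.
\end{itemize}
Define a symmetric binary matrix by $M_{xx}=b_x$ and
\begin{equation}
\label{eq:ex}
M_{xy}=B(x,y)+\phi(x^3y+xy^3)+a_x+a_y+c,\qquad x\neq y,
\end{equation}
and let $\A$ have entries $(-1)^{M_{xy}}/(2\sqrt N)$. The term $a_x+a_y$ is a random bipartition, a familiar device for graphs with limited independence \cite{an}. The matrix $M$ depends linearly on the random data, so it is uniform on a linear code. Hence $\A$ is uniform on a subset of $S_N$, as \cite{sxt} requires.

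\begin{prop}
\label{prop:ex}
For $m\geqslant8$, this matrix $\A$ is $6$-independent and
\begin{equation}
\Prob\left[\Delta(\A)>\frac13\right]\geqslant\frac1{35N}.
\end{equation}
\end{prop}
\begin{proof}
See Appendix \ref{app:b}.
\end{proof}

Take $r=3$, together with the values $q=1$ and $\alpha=2/5$ used in the applications in \cite{sxt}. Then (\ref{eq:claim}) would bound the same probability by $3N^{-6/5}$, which is smaller than $1/(35N)$ for all large $N$.

\section{Conclusions}
\label{sec:conc}
After a constant-factor correction, the semicircular law for pseudo-Wigner matrices follows from a column-sum estimate, the Chebyshev recursion and one interpolation polynomial. The correction cannot be omitted, as the case $r=3$ shows. For large $r$ our constant is asymptotically the best that the first $r$ moments can give. We leave open whether $2r$-independent sign matrices attain it.

\appendices
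\section{}
\label{app:a}
\begin{proof}[Proof of Lemma \ref{lem:wigner}]
Put $d=\gamma k$, $\eta=2d/N$ and $\lambda=1+\eta$. The hypothesis says that $\eta\leqslant1/(2k^2)$, so $k(k+1)\eta\leqslant1$ and $\lambda^k\leqslant2$.

Equip the real $N\times N$ matrix-valued functions of $\W$ with the inner product $\langle\X,\Y\rangle=\frac1N\E\Tr(\X^T\Y)$ and its norm $\|\cdot\|$. The functions $s_G\Eu_{ij}$ form an orthogonal basis and have equal norms. Let $H$ be the span of those with $|G|\leqslant d$. Multiplying $s_G$ by a sign either adds an edge to $G$ or removes one. Hence left multiplication by $2\W$ equals $V+V^*$, where
\begin{equation}
V(s_G\Eu_{ij})=\frac1{\sqrt N}\sum_{m:\,mi\notin G}s_{G+mi}\Eu_{mj},\qquad
V^*(s_G\Eu_{ij})=\frac1{\sqrt N}\sum_{m:\,mi\in G}s_{G-mi}\Eu_{mj}.
\end{equation}
These operators are adjoint, since each step of one reverses a step of the other. We claim that for $\X\in H$ and scalar $f$ of degree at most $d$,
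\begin{equation}
\label{eq:iso}
\|(V^*V-1)\X\|\leqslant\eta\|\X\|,\qquad\|V^*(f\I)\|\leqslant\eta\|f\|_2.
\end{equation}

For the first bound, note that $V^*V$ adds an edge $mi$ and then removes an edge $lm$. Let $\delta$ be the number of $m$ with $mi\in G$. Separating the $N-\delta$ terms with $l=i$ gives
\begin{equation}
N(V^*V-1)(s_G\Eu_{ij})=-\delta\,s_G\Eu_{ij}+\sum_{(l,m):\ lm\in G,\ mi\notin G}s_{G+mi-lm}\Eu_{lj}.
\end{equation}
At most $2d$ ordered pairs $(l,m)$ have $lm\in G$, and the $\delta$ pairs with $l=i$ do not occur in the sum. So the symmetric matrix of $N(V^*V-1)$ on $H$ has absolute column sums at most $2d$, and hence norm at most $2d$.

For the second bound, write $f=\sum_Gf_Gs_G$. The $(m,i)$ entry of $V^*(f\I)$ is $N^{-1/2}\sum_{G\ni mi}f_Gs_{G-mi}$, so
\begin{equation}
\|V^*(f\I)\|^2=\frac1{N^2}\sum_{m,i}\sum_{G\ni mi}f_G^2\leqslant\frac{2d}{N^2}\|f\|_2^2\leqslant\eta^2\|f\|_2^2.
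\end{equation}
This proves (\ref{eq:iso}). In particular $\|V\X\|\leqslant\lambda\|\X\|$ on $H$. The same holds for $V^*$, because $V^*\X\in H$ and $\|V^*\X\|^2=\langle VV^*\X,\X\rangle\leqslant\lambda\|V^*\X\|\|\X\|$.

Now let $f$ have degree at most $d-k$, with $\|f\|_2=1$. (For $\gamma=1$ only $f=1$ is needed.) Put $\Y_j=fU_j(\W)$ for $0\leqslant j\leqslant k$, and $\Z_j=\Y_j-V\Y_{j-1}$ for $1\leqslant j\leqslant k$. All of these lie in $H$. We have $\Z_1=V^*(f\I)$, and the Chebyshev recursion $\Y_{j+1}=(V+V^*)\Y_j-\Y_{j-1}$ becomes
\begin{equation}
\Y_j=V\Y_{j-1}+\Z_j,\qquad\Z_{j+1}=V^*\Z_j+(V^*V-1)\Y_{j-1}.
\end{equation}
Thus $\|\Y_j\|\leqslant\lambda\|\Y_{j-1}\|+\|\Z_j\|$ and $\|\Z_{j+1}\|\leqslant\lambda\|\Z_j\|+\eta\|\Y_{j-1}\|$. Starting from $\|\Y_0\|=1$ and $\|\Z_1\|\leqslant\eta$, induction gives, for $j\leqslant k$,
\begin{equation}
\|\Z_j\|\leqslant2j\eta\lambda^j,\qquad\|\Y_j\|\leqslant\big(1+j(j+1)\eta\big)\lambda^j\leqslant2\lambda^j.
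\end{equation}

The function $g=fu_k(\W)=\frac1N\Tr\Y_k$ has degree at most $d$. By (\ref{eq:iso}),
\begin{equation}
\|g\|_2^2=\langle g\I,\Y_k\rangle=\langle V^*(g\I),\Y_{k-1}\rangle+\langle g\I,\Z_k\rangle\leqslant2(k+1)\eta\lambda^k\|g\|_2.
\end{equation}
By homogeneity, $\|fu_k\|_2\leqslant4(k+1)\eta\|f\|_2$ for every $f$ of degree at most $d-k$. Applying this to $f=1,u_k,\dots,u_k^{\gamma-1}$ in turn yields $\|u_k^\gamma\|_2\leqslant(4(k+1)\eta)^\gamma$, which is (\ref{eq:trace}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cms}]
We have $F_{sc}(x)-F_{\A}(x)\leqslant F_{-\A}(-x)-F_{sc}(-x)$ and $|u_k(-\A)|=|u_k(\A)|$. So it suffices to bound $F_{\A}(x)-F_{sc}(x)$ from above, and by monotonicity we may assume $|x|\leqslant1$. Let $h$ be the indicator of $(-\infty,x]$.

We first enlarge $[-1,1]$ slightly so that $x$ becomes a Chebyshev node. Put $L=2n/(2n-\pi)$ and $\theta_j=(2j-1)\pi/(2n)$ for $1\leqslant j\leqslant n$. Every angle in $[0,\pi]$ is within $\pi/(2n)$ of some $\theta_j$. Hence, for some $l$, the number $c=x+L\cos\theta_l$ satisfies $|c|\leqslant L\pi/(2n)=L-1$. Then $[c-L,c+L]\supset[-1,1]$, and the increasing sequence $t_j=c-L\cos\theta_j$ has $t_l=x$.

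Let $p$ be the polynomial of degree at most $2n-2$ with $p(t_j)=h(t_j)$ for all $j$ and $p'(t_j)=0$ for $j\neq l$. Then $p\geqslant h$ on $\mathbb R$, by the following classical argument of Chebyshev, Markov and Stieltjes \cite[Ch.~3]{akh}. If $l=n$, then $p=1$. Otherwise $p$ is not constant. Its derivative has $n-1$ prescribed zeros and, by Rolle's theorem, a zero in each of the $n-2$ intervals $(t_j,t_{j+1})$ with $j\neq l$. These $2n-3$ zeros are therefore simple, and there are no others. So $p$ decreases on $[t_l,t_{l+1}]$, its maxima and minima alternate, and its local minima are exactly the $t_j$ with $j\neq l$. This gives $p\geqslant h$.

The midpoint rule on $[0,\pi]$ with nodes $\theta_j$ is exact for $\cos k\theta$, $0\leqslant k<2n$, and hence for $p(c-L\cos\theta)$. Substituting $t=c-L\cos\theta$ and using $\sin\theta\leqslant1$, we get
\begin{equation}
\int_{-1}^1(p-h)\,dt\leqslant L\int_0^\pi(p-h)(c-L\cos\theta)\,d\theta=L\left(\frac{\pi l}{n}-\theta_l\right)=\frac{\pi}{2n-\pi}.
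\end{equation}
Expand $p=\sum_{k=0}^{2n-2}p_kU_k$, where $p_k=\int_{-1}^1pU_kf_{sc}\,dt$. By (\ref{eq:ubound}) and $n\geqslant3$,
\begin{equation}
p_0\leqslant F_{sc}(x)+\frac2{2n-\pi},\qquad|p_k|\leqslant\frac2\pi\int_{-1}^1p\,dt\leqslant\frac4\pi+\frac2{2n-\pi}<2.
\end{equation}
Finally, $F_{\A}(x)\leqslant\frac1N\Tr p(\A)=p_0+\sum_{k=1}^{2n-2}p_ku_k(\A)$, and (\ref{eq:cms}) follows.
\end{proof}

\section{}
\label{app:b}
\begin{proof}[Proof of Proposition \ref{prop:ex}]
\textit{Independence.} It suffices to show that $\E s_G=0$ for $1\leqslant|G|\leqslant6$. This holds unless $\sum_{xy\in G}M_{xy}$, a linear function of the random data, vanishes identically. Suppose that it does. The bits $b_x$ force $G$ to have no loops, the bits $a_x$ force all its degrees to be even, and $c$ forces $|G|$ to be even. So $G$ is a $4$-cycle, a union of two edge-disjoint triangles, or a $6$-cycle.

Fix a linear isomorphism $x\mapsto\bar x$ from $K$ to the linear forms in the polynomial ring $GF(2)[t_1,\dots,t_m]$. Every linear functional of $\bar x\bar y$ is a possible choice of $B(x,y)$. Hence the polynomial $Q_G=\sum_{xy\in G}\bar x\bar y$ is zero. We rule out the three cases in turn.

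For a $4$-cycle $x_1,\dots,x_4$ we have $Q_G=(\bar x_1+\bar x_3)(\bar x_2+\bar x_4)\neq0$.

A triangle $\{x,x+u,x+v\}$ has polynomial $\bar x^2+\bar u\bar v$, where $u$ and $v$ are linearly independent. Its partial derivatives span the plane generated by $\bar u$ and $\bar v$. A second triangle with the same polynomial therefore has the same side differences $u,v,u+v$, and can be written as $\{x',x'+u,x'+v\}$. Then $\bar x^2=(\bar x')^2$, so the two triangles coincide. Thus $Q_G\neq0$ for two edge-disjoint triangles.

For a $6$-cycle $x_1,\dots,x_6$ we have
\begin{equation}
Q_G=(\bar x_2+\bar x_6)(\bar x_1+\bar x_3)+(\bar x_4+\bar x_6)(\bar x_3+\bar x_5).
\end{equation}
All four factors are nonzero and $x_2\neq x_4$. By unique factorization, $Q_G=0$ forces $x_2+x_6=x_3+x_5$ and $x_1+x_3=x_4+x_6$. So opposite vertices differ by a common $u\neq0$, and the cycle is $x,\,z+u,\,y,\,x+u,\,z,\,y+u$. The two neighbors of $x$ add up to $y+z$, as do those of $x+u$, and similarly for $y$ and $z$. Computing in $K$, with sums over cyclic shifts of $(x,y,z)$,
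\begin{equation}
\sum_{vw\in G}(v^3w+vw^3)=\sum_{\rm cyc}(ux^2+u^2x+u^3)(y+z)=u(x+y)(y+z)(z+x)\neq0.
\end{equation}
So $\sum_{vw\in G}M_{vw}$ depends on $\phi$, a contradiction.

\textit{The exceptional event.} Suppose that $\phi=0$ and that $\ker B=\{w:B(w,\cdot)=0\}$ has dimension at least $2$. Let $\A'$ have entries $(-1)^{B(x,y)+a_x+a_y+c}/(2\sqrt N)$, including on the diagonal. Rows of $\A'$ indexed by the same coset of $\ker B$ agree up to sign, so its rank is at most $N/4$. The difference $\A-\A'$ is diagonal with norm at most $N^{-1/2}$. By Weyl's inequality, adding it moves each ordered eigenvalue by at most this amount. Hence at least $3N/4$ eigenvalues of $\A$ lie in $[-N^{-1/2},N^{-1/2}]$, an interval of semicircular mass at most $4/(\pi\sqrt N)$. For $N\geqslant256$ this gives
\begin{equation}
\Delta(\A)\geqslant\frac38-\frac2{\pi\sqrt N}>\frac13.
\end{equation}

\textit{Its probability.} For a uniform symmetric form on $GF(2)^j$, each nonzero vector lies in the kernel with probability $2^{-j}$. The expected number of such vectors in the kernel is below $1$. By Markov's inequality, the kernel has dimension at most $1$ with probability at least $2/3$.

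There are $(N-1)(N-2)/6$ two-dimensional subspaces of $K$, and each lies in $\ker B$ with probability $2^{-(2m-1)}=2/N^2$. Given that it does, $B$ induces a uniform symmetric form on the quotient, so $\dim\ker B\leqslant3$ with conditional probability at least $2/3$. A kernel of dimension at most $3$ contains at most $7$ such subspaces. Therefore
\begin{equation}
7\,\Prob[\dim\ker B\geqslant2]\geqslant\frac{(N-1)(N-2)}6\cdot\frac2{N^2}\cdot\frac23\geqslant\frac15.
\end{equation}
The independent event $\phi=0$ has probability $1/N$, which completes the proof.
\end{proof}

\end{document}
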